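# Exploiting the Adversary in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms for robust Markov decision processes are usually compared with the minimax policy, so they need not profit when the adversary is mild. We ask how many episodes it takes to match the best policy in hindsight when every transition may change in every episode, within a small uncertainty set, and only trajectories are observed. For horizon $T$ and relative changes of size at most $\rho$, we show that the answer is exponential in $T\rho^2$, up to logarithmic factors in the exponent. It is thus quasi-polynomial for $\rho\le T^{-1/2}$, even if the centers of the sets are unknown. For $\ell_1$, Kullback–Leibler and $\chi^2$ sets the answer is different: at any inverse-polynomial radius, $2^{\Omega(T)}$ episodes can be necessary, with known centers and quasi-polynomially many states.

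## 1 Introduction

In a robust Markov decision process (MDP), each transition distribution is only known to lie in an uncertainty set [Nilim and El Ghaoui, 2005, Iyengar, 2005]. Planning for the worst case is safe but conservative. [Lim et al., 2013] proposed to reduce this conservatism by learning. Their algorithm competes with a minimax policy that knows which state-action pairs are adversarial. Later work obtained such guarantees without knowledge of the uncertainty sets [Tian et al., 2021, Appel and Kosoy, 2025, Liu et al., 2026].

A minimax guarantee does not require the learner to take advantage of what the adversary actually does. For that, one has to compete with the *best policy in hindsight*. [Lim et al., 2013] set this goal aside, pointing to [Yu and Mannor, 2009], whose bound on the average regret does not vanish even when the transitions change only slightly.

The goal can be met, under a mixing assumption, if the adversary's choices are revealed [Abbasi-Yadkori et al., 2013]. When only trajectories are seen, two kinds of guarantees are known. The first adds the total size of the changes to the regret [Jin et al., 2023], and so is linear when the changes persist. The second is exponential in the number of stages at which the adversary acts [Schlisselberg et al., 2026, Wang et al., 2026]. For unrestricted changes, the exponential dependence is necessary [Tian et al., 2021, Wang et al., 2026]. This leaves open the basic situation of a robust MDP, in which *every* transition is uncertain, but only slightly.

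We show that the answer depends on how the uncertainty is measured. Let $T$ be the horizon.

- Suppose each transition probability may be multiplied by a factor in $[1-\rho,1+\rho]$. Then $\exp\tilde{\mathcal O}(1+T\rho^2)$ episodes suffice to make the average regret small against all history-dependent policies, with adversarial rewards. The centers of the sets need not be known. Conversely, $\exp\Omega(T\rho^2/\log T)$ episodes can be necessary.
- Suppose the sets are $\ell_1$, Kullback–Leibler or $\chi^2$ balls of radius $T^{-c}$, for any constant $c$. Then $2^{\Omega(T)}$ episodes can be necessary in an MDP with $T^{\mathcal O(\log T)}$ states. For $\ell_1$ balls and fixed rewards, no algorithm improves during this time on ignoring the adversary, except by a constant factor.

To our knowledge, the first result is the first guarantee of vanishing regret in subexponentially many episodes when all transitions are persistently adversarial and only trajectories are observed. Our bounds concern the number of episodes, and we do not claim computational efficiency.

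Section 2 describes the model and its difficulties. Sections 3 and 4 give the algorithm and its analysis. Section 5 treats unknown centers, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Problem setting

There are $S$ states and $A$ actions. Each episode starts in $s_0$ and has stages $t=0,\dots,T-1$, where $S,A,T\ge2$. An MDP $M=(P,r)$ consists of a kernel $P$, with one distribution $p_{t,s,a}$ of the next state for each $t\le T-2$, $s$ and $a$, and rewards $r_t(s,a)\in[0,1]$. A *policy* may be randomized and may depend on all earlier states and actions of the episode. We write $V^\pi(M)$ for its expected total reward, and $P^\pi$ for the law of its trajectory.

The uncertainty sets have a *center* $\bar P=(\bar p_{t,s,a})$, a radius $\rho>0$ and an order $\alpha\in[2,\infty]$. The set $\mathcal U_\alpha(t,s,a)$ contains the distributions of the form

$$p(s')=\big(1+\theta(s')\big)\,\bar p_{t,s,a}(s'),\qquad \Big(\sum_{s'}\bar p_{t,s,a}(s')\,|\theta(s')|^\alpha\Big)^{1/\alpha}\le\rho .$$

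For $\alpha=\infty$ this means $|\theta|\le\rho$. For $\alpha=2$ it is the $\chi^2$ ball of radius $\rho^2$, which is contained in the Kullback–Leibler ball of radius $\rho^2$ and in the $\ell_1$ ball of radius $\rho$. Except in Section 5, the sets are given to the learner.

Before episode $i$, the adversary chooses an MDP $M_i$ with transitions in these sets and arbitrary rewards. It may use the algorithm and all earlier episodes to do so. The learner sees only its own trajectory and rewards. The regret after $m$ episodes is

$$\Delta(m)=\max_\pi\sum_{i=1}^m V^\pi(M_i)-\big(\text{total reward collected}\big).$$

This benchmark is at least the minimax benchmark of [Lim et al., 2013], since the minimax policy is one of the candidates. Three things make it hard to meet.

1. Only one trajectory of each $M_i$ is seen. Evaluating all policies from it by importance weighting costs a factor exponential in $T$.
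2. Small changes add up over an episode.
3. The value of a policy depends on correlations between stages, so the average kernel does not determine it.

The following example illustrates the last two points. A *vote* consists of an odd number $\ell$ of coin tosses with values $\pm1$. The state keeps the count, and the result is the majority. The coins are fair under the center. An adversary restricted to $\mathcal U_\infty$, with $\rho\le1$, can pick a sign $\xi$ and give every coin mean $\xi\rho$. The result then equals $\xi$ except with probability $e^{-\ell\rho^2/2}$. So a radius of order $T^{-1/2}$ already changes values by a constant fraction.

Now let the learner bet on whether two votes will agree. One adversary gives both votes the same random sign, and another gives them opposite random signs. In both cases the kernels average to the center, but the correct bets are opposite.

Unlike [Lim et al., 2013], we do not let the adversary react *within* an episode. This restriction is needed for our benchmark. A reacting adversary could bias a vote only after a secret sequence of $T/2$ actions, and finding that sequence would take exponentially many episodes.

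## 3 Algorithm and main result

The algorithm, OERM (online exploitation in robust MDPs), uses a fixed list of experiments called routes. The value of every policy is approximately a known linear combination of their expected outcomes, and the coefficients do not depend on the adversary's choice.

Given an accuracy $\epsilon\in(0,1)$, set

$$\beta=\min\{\alpha,\,2+2\log S\},\qquad \kappa=\beta S^{2/\beta}\,T\rho^2,\qquad \sigma^2=2\kappa/T,\qquad \eta=\epsilon/3,$$

$$h=\lceil\log_2T\rceil,\qquad b=\max\Big\{1,\Big\lfloor\frac1{2000\,h\sigma^2}\Big\rfloor\Big\},\qquad n=\lceil T/b\rceil,\qquad d=\lceil\log_2(4T/\eta)\rceil .$$

Note that $n\le T$ and $n\le1+8000h\kappa$.

### 3.1 Routes

An *interval* is $I=[t,t']$ with $0\le t<t'\le T-1$. Its length is $|I|=t'-t$. For each pair $(s,a)$ at stage $t$ and each state $v$, fix a deterministic Markov policy that maximizes, *under the center*, the probability of being in $v$ at stage $t'$. By dynamic programming, it is optimal among all policies. We call it the *guide*. Let $w_I(s,a,v;P)$ be the probability that this guide reaches $v$ when the kernel is $P$.

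A *route* $\omega$ consists of a set $K$ of stages, containing $0$, and a state-action pair for each stage in $K$. The first state is $s_0$. We also write $\omega$ for the event that the trajectory visits these pairs at these stages.

The policy $g_\omega$ takes the listed actions at the listed stages. Between them, it follows the guide to the next listed state. By the Markov property, $P^{g_\omega}(\omega)$ is the product of the corresponding $w_I$. By the optimality of the guides,

$$\bar P^\pi(\omega)\le\bar P^{g_\omega}(\omega)\quad\text{for every policy }\pi. \tag{1}$$

The *outcome* of running $g_\omega$ is the reward at the last listed pair if $\omega$ occurs, and $0$ otherwise. Let $y_\omega(M)\in[0,1]$ be its expectation in $M$.

### 3.2 Combining the routes

Introduce a formal variable $U_I$ for each interval. If $|I|\ge2$, split $I$ into consecutive halves $I'$ and $I''$ of lengths $\lceil|I|/2\rceil$ and $\lfloor|I|/2\rfloor$. Define polynomials in $z$ by

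$$G_I(z)=\begin{cases}U_I,&|I|=1,\\[2pt] G_{I'}(z)\,G_{I''}(z)-(1-z)\big(U_{I'}U_{I''}-U_I\big),&|I|\ge2.\end{cases} \tag{2}$$

Let $G_I^{(k)}$ be the coefficient of $z^k$, and let $\tilde L_I=\sum_{k=0}^dG_I^{(k)}$.

For each $t$, cut $[0,t]$ into at most $n$ *blocks* of length at most $b$, and expand

$$\prod_{\text{blocks }I}\tilde L_I=\sum_{K:\ \max K=t}c_K\prod_{I\text{ of }K}U_I . \tag{3}$$

The last product is over the intervals between consecutive stages of $K$. This defines integers $c_K$. For $t=0$ we take $c_{\{0\}}=1$.

Let $\Omega$ be the set of routes with $c_K\neq0$ and $\bar P^{g_\omega}(\omega)>0$. The *feature vector* of a policy is

$$\psi_\omega(\pi)=c_K\,\frac{\bar P^\pi(\omega)}{\bar P^{g_\omega}(\omega)},\qquad\omega\in\Omega .$$

The set $\Psi$ of all feature vectors is a polytope, because a policy may start by drawing one of finitely many deterministic policies. Figure 1 gives the algorithm.

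> **Input:** the uncertainty sets, $\epsilon$, $m$. Choose any $x_1\in\Psi$.
>
> For $i=1,\dots,m$:
>
> 1. With probability $1-\eta$, run a policy $\pi_i$ with $\psi(\pi_i)=x_i$, and set $\hat y_i=0$.
> 2. Otherwise, draw $\omega$ uniformly from $\Omega$ and run $g_\omega$. Set coordinate $\omega$ of $\hat y_i$ to $|\Omega|/\eta$ times the outcome, and all other coordinates to $0$.
> 3. Let $x_{i+1}$ be the Euclidean projection of $x_i+(2\eta/\sqrt m)\,\hat y_i$ onto $\Psi$.

Figure 1: The OERM algorithm.

The loop is online gradient ascent [Zinkevich, 2003] with separate exploration rounds, as in [Awerbuch and Kleinberg, 2004]. Policies joined at checkpoints were used by [Kwon et al., 2024] for mixtures of a few MDPs. Recursion (2) is related to the error reduction used for weighted pseudorandom generators, where signed sums of crude approximations yield an accurate one [Braverman et al., 2018, Chen et al., 2023].

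### 3.3 Main result

**Theorem 1.** *For every $\epsilon\in(0,1)$, every $m$ and every adversary, OERM satisfies*

$$\mathbb E\,\Delta(m)\le\epsilon Tm+C\sqrt m,\qquad \log C=\mathcal O\Big((1+\kappa\log T)\,\log T\,\log\frac T\epsilon\,\log(SA)\Big).$$

Thus $\exp\tilde{\mathcal O}(1+\kappa)$ episodes bring the regret per step below $2\epsilon$. Here $\tilde{\mathcal O}$ hides powers of $\log(SAT/\epsilon)$.

For $\alpha\ge2+2\log S$, and in particular for relative changes, $\kappa=\mathcal O(T\rho^2\log S)$. At $\rho=T^{-1/2}$ the number of episodes is quasi-polynomial, although the $\ell_1$ changes may sum to order $\sqrt T$ in every episode.

For $\chi^2$ balls, $\kappa=2ST\rho^2$. The theorem also covers an $\ell_1$ ball of radius $\rho\le1$. That ball lies in the $\chi^2$ ball of radius $9S\rho$ around $(1-\rho)\bar p+\rho/S$, which gives $\kappa=18S^2T\rho$. Section 6 shows that in these two cases the dependence on $S$ cannot be made polylogarithmic.

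## 4 Analysis of OERM

Fix a kernel $P$ in the uncertainty sets. For $I=[t,t']$, define two functions of the trajectory segment $(s_t,a_t,\dots,s_{t'})$:

$$L_I=\prod_{u=t}^{t'-1}\frac{p_{u,s_u,a_u}(s_{u+1})}{\bar p_{u,s_u,a_u}(s_{u+1})},\qquad U_I=\frac{w_I(s_t,a_t,s_{t'};P)}{w_I(s_t,a_t,s_{t'};\bar P)} ,$$

with $0/0=1$. The first is the likelihood ratio of the segment. The second is a proxy that depends only on its endpoints.

Substitute these functions for the formal variables in (2). We have $U_I=L_I$ when $|I|=1$, and $L_I=L_{I'}L_{I''}$. Induction therefore gives

$$G_I(0)=U_I,\qquad G_I(1)=L_I .$$

We will show that $G_I$ is bounded on the circle $|z|=2$, so that its first few coefficients determine $L_I$ accurately.

For a complex function $X$ of the segment, let $\|X\|$ be the maximum of $\mathbb E|X|$ under the center, over all initial pairs $(s_t,a_t)$ and all policies. This is a seminorm, and $\|L_I\|=1$. If $X$ and $Y$ belong to consecutive intervals, conditioning on the history up to their common stage gives

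$$\|XY\|\le\|X\|\,\|Y\| . \tag{4}$$

We first bound the effect of the adversary on a short interval.

**Lemma 1.** *If $\sigma^2|I|\le1$, then $\|L_I-1\|$ and $\|U_I-1\|$ are both at most $\sigma\sqrt{|I|}$.*

*Proof.* Fix an initial pair and a policy, and let $\|\cdot\|_\beta$ denote the $L^\beta$ norm under the center. We use the following inequality [Rio, 2009, Proposition 2.1]: if $\beta\ge2$ and $\mathbb E[Y\mid X]=0$, then

$$\|X+Y\|_\beta^2\le\|X\|_\beta^2+(\beta-1)\|Y\|_\beta^2 .$$

Let $Z_j$ be the product of the first $j$ factors of $L_I$. This is a martingale, and $\|Z_j-Z_{j-1}\|_\beta\le\rho\|Z_{j-1}\|_\beta$ because $\beta\le\alpha$. Taking $X=Z_{j-1}$ gives $\|Z_j\|_\beta^2\le(1+\beta\rho^2)^j$. Taking $X=Z_{j-1}-1$ and summing over $j$ then gives

$$\|L_I-1\|_\beta^2\le(1+\beta\rho^2)^{|I|}-1\le2\beta\rho^2|I|=S^{-2/\beta}\sigma^2|I| . \tag{5}$$

This proves the first claim.

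For the second, write $\bar w(v)=w_I(s_t,a_t,v;\bar P)$. When the endpoint is $v$, the quantity $\bar w(v)(U_I-1)$ equals the expectation of $(L_I-1)\mathbf 1\{s_{t'}=v\}$ under the center and the guide to $v$. Hölder's inequality and (5), applied to that guide, give

$$|U_I-1|\le\big(S\bar w(v)\big)^{-1/\beta}\sigma\sqrt{|I|}.$$

The endpoint law $\mu$ of any policy satisfies $\mu(v)\le\bar w(v)$. Hence

$$\sum_{v:\,\mu(v)>0}\mu(v)\,\bar w(v)^{-1/\beta}\le\sum_v\mu(v)^{1-1/\beta}\le S^{1/\beta},$$

and the second claim follows. $\square$

Adding these square-root errors over all the intervals of the recursion would give a bound in terms of $T\rho$. The next lemma obtains $T\rho^2$, because the first-order errors cancel.

**Lemma 2.** *If $|I_0|\le b$, then $\|L_{I_0}-\tilde L_{I_0}\|\le2^{1-d}$.*

*Proof.* The difference is zero if $|I_0|=1$. Otherwise $b\ge2$. Put $H=\lceil\log_2|I_0|\rceil\le h$ and $\lambda_j=2^j\sigma^2$. The choice of $b$ gives

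$$h\lambda_H\le10^{-3}.$$

In particular, Lemma 1 applies to every $I\subseteq I_0$.

Fix a complex $z$ with $|z|=2$, and define

$$D_I=L_I-U_I,\qquad B_I=(1-z)U_I+zL_I,\qquad R_I=G_I(z)-B_I .$$

Lemma 1 gives $\|D_I\|\le2\sigma\sqrt{|I|}$ and $\|B_I\|\le1+5\sigma\sqrt{|I|}$. Expanding the product shows that

$$B_{I'}B_{I''}=(1-z)U_{I'}U_{I''}+zL_I+(z^2-z)D_{I'}D_{I''}.$$

Substituting this in (2), we obtain

$$R_I=(z^2-z)D_{I'}D_{I''}+R_{I'}B_{I''}+B_{I'}R_{I''}+R_{I'}R_{I''}. \tag{6}$$

Let $e_j$ be the maximum of $\|R_I\|$ over $I\subseteq I_0$ with $|I|\le2^j$. Then $e_0=0$. Since $|z^2-z|\le6$, (4) and (6) give, for $1\le j\le H$,

$$e_j\le12\lambda_j+2e_{j-1}\Big(1+5\sqrt{\lambda_j}+\frac{e_{j-1}}2\Big).$$

We claim that $e_j\le24h\lambda_j$. Suppose this holds for all indices below $j$. Then for $1\le u\le j$,

$$\frac{e_u}{\lambda_u}\le12+\frac{e_{u-1}}{\lambda_{u-1}}\big(1+5\sqrt{\lambda_u}+6h\lambda_u\big).$$

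By summing geometric series, the product of all the factors in parentheses is at most $\exp(18\sqrt{\lambda_H}+12h\lambda_H)<2$. Thus $e_j/\lambda_j\le24j\le24h$, which proves the claim.

It follows that $\|G_{I_0}(z)\|\le1+5\sqrt{\lambda_H}+24h\lambda_H\le2$ on the whole circle $|z|=2$. Cauchy's integral formula and the triangle inequality give $\|G_{I_0}^{(k)}\|\le2^{1-k}$. Since $L_{I_0}=G_{I_0}(1)$, summing over $k>d$ finishes the proof. $\square$

Next we count the routes. Let

$$N=T\,(3T)^{nd}\,(SA)^{n(dh+1)+1}.$$

**Lemma 3.** *We have $|\Omega|\le N$, and $\|\psi(\pi)\|_1\le N$ for every policy $\pi$.*

*Proof.* We have $G_I^{(0)}=U_I$. For $k\ge1$ and $|I|\ge2$,

$$G_I^{(k)}=\sum_{j=0}^kG_{I'}^{(j)}G_{I''}^{(k-j)}+\mathbf 1\{k=1\}\big(U_{I'}U_{I''}-U_I\big).$$

Induction on $|I|$ gives two facts. Each monomial of $G_I^{(k)}$ corresponds to a partition of $I$ into at most $k\lceil\log_2|I|\rceil+1$ intervals. The absolute values of its coefficients sum to at most the coefficient of $z^k$ in $(1+2z)^{|I|-1}$, and hence to at most $(2T)^k$.

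So $\tilde L_I$ uses partitions into at most $dh+1$ intervals, and its absolute coefficients sum to at most $(3T)^d$. By (3), $\sum_K|c_K|\le T(3T)^{nd}$, and each $K$ with $c_K\ne0$ has at most $n(dh+1)+1$ stages. Both claims follow, since the $c_K$ are integers and $|\psi_\omega(\pi)|\le|c_K|$ by (1). $\square$

These lemmas give the linear representation on which the algorithm relies.

**Lemma 4.** *For every MDP $M$ with transitions in the uncertainty sets, and every policy $\pi$,*

$$\big|V^\pi(M)-\psi(\pi)\cdot y(M)\big|\le\eta T .$$

*Proof.* Let $\bar{\mathbb E}$ denote expectation under $\bar P^\pi$, and let $L_{[0,0]}=1$. By a change of measure,

$$V^\pi(M)=\sum_t\bar{\mathbb E}\big[L_{[0,t]}\,r_t(s_t,a_t)\big].$$

Lemma 2, (4) and $\|L_I\|=1$ give

$$\Big\|L_{[0,t]}-\prod_{\text{blocks }I}\tilde L_I\Big\|\le(1+2^{1-d})^n-1\le\eta .$$

We may therefore replace each $L_{[0,t]}$ by (3), at a total cost of at most $\eta T$.

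On a route $\omega$ with stage set $K$, the product $\prod_{I\text{ of }K}U_I$ equals $P^{g_\omega}(\omega)/\bar P^{g_\omega}(\omega)$. Routes with zero denominator have probability zero under $\bar P^\pi$, by (1). Summing over the other routes with stage set $K$, where $t=\max K$, gives

$$c_K\,\bar{\mathbb E}\Big[r_t(s_t,a_t)\prod_{I\text{ of }K}U_I\Big]=\sum_\omega c_K\frac{\bar P^\pi(\omega)}{\bar P^{g_\omega}(\omega)}\,y_\omega(M).$$

The sum of the right side over $K$ is $\psi(\pi)\cdot y(M)$. $\square$

We can now prove the main result.

*Proof of Theorem 1.* Put $y_i=y(M_i)$. Given the past and $M_i$, the vector $\hat y_i$ has mean $y_i$ and Euclidean norm at most $N/\eta$. The diameter of $\Psi$ is at most $2N$.

Online gradient ascent with diameter $D$, gradients of norm at most $G$ and step size $D/(G\sqrt m)$ has regret at most $DG\sqrt m$ on every sequence of at most $m$ gradients [Zinkevich, 2003]. Hence

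$$\max_{x\in\Psi}\sum_i(x-x_i)\cdot y_i\le\frac{2N^2\sqrt m}{\eta}+N\Big\|\sum_i(\hat y_i-y_i)\Big\|_2+\sum_ix_i\cdot(\hat y_i-y_i).$$

The last term has mean zero. By orthogonality of martingale differences, the middle term has mean at most $N^2\sqrt m/\eta$. So

$$\mathbb E\max_{x\in\Psi}\sum_i(x-x_i)\cdot y_i\le3N^2\sqrt m/\eta . \tag{7}$$

The same argument proves (7) when the sum ends at a stopping time bounded by $m$.

Applying Lemma 4 to the comparator and to the policies $\pi_i$ costs $2\eta Tm$. Exploration costs at most $\eta Tm$ in expectation. This proves the bound with $C=9N^2/\epsilon$. Finally, $\log N=\mathcal O(ndh\log(SA))$ and $n\le1+8000h\kappa$. $\square$

## 5 Unknown uncertainty sets

For relative changes, the learner only needs a bound on the radius. Any average of the distributions used by the adversary is an adequate center, and such an average can be estimated. Unexplored pairs are treated optimistically, as in R-Max [Brafman and Tennenholtz, 2002].

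**Theorem 2.** *Let $\alpha=\infty$ and $\rho\le1/5$. There is an algorithm that is given $\rho$ but not the center and satisfies the bound of Theorem 1 with $\kappa=\mathcal O(T\rho^2\log S)$.*

*Proof.* Compute $N$ and $C$ for $S+1$ states, order $\infty$ and radius $5\rho$. Put

$$n_0=\big\lceil4S^3A^2T^2(T+N)^2/\epsilon^2\big\rceil .$$

A triple $(t,s,a)$ with $t\le T-2$ is *known* once $n_0$ of its transitions have been recorded.

Let $M_i^+$ be obtained from $M_i$ by sending every unknown triple to a new absorbing state with reward $1$. The learner can simulate $M_i^+$. At the first unknown triple of an episode, it records the real transition and then plays arbitrarily.

The learner runs OERM on the simulated MDPs with radius $5\rho$. The center of a known triple is the empirical distribution $\hat p$ of its recorded transitions. The center of an unknown triple is the move to the absorbing state. OERM is restarted whenever a triple becomes known, so there are at most $SAT$ runs.

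Every policy has $V^\pi(M_i^+)\ge V^\pi(M_i)$. The learner's real and simulated rewards differ in at most $SATn_0$ episodes. It therefore suffices to bound the simulated regret and add $SAT^2n_0$.

For a known triple, let $\tilde p$ be the average of the distributions in force at its recorded transitions. Let $\zeta$ be the maximum of $\|\hat p-\tilde p\|_1$ over the triples that become known, or $0$ if there are none. Each $n_0(\hat p-\tilde p)$ is a sum of $n_0$ martingale differences with second moment at most $1$. Therefore

$$\mathbb E\,\zeta\le SAT\sqrt{S/n_0}\le\frac{\epsilon}{2(T+N)}.$$

Every distribution $p$ available to the adversary at this triple can be written as $p=(1+\theta)\tilde p$, with $\tilde p\cdot\theta=0$ and $|\theta|\le2\rho/(1-\rho)\le5\rho/2\le1/2$. Define

$$p'=(1+\theta-\hat p\cdot\theta)\,\hat p .$$

This distribution lies in the set of radius $5\rho$ around $\hat p$, and $\|p'-p\|_1\le2\zeta$.

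Replacing each $p$ by $p'$ changes every trajectory law by at most $T\zeta$ in total variation. So it changes each value by at most $T^2\zeta$ and each $y_\omega$ by at most $T\zeta$. Lemma 4 thus holds for $M_i^+$ with an additional error $(T+N)T\zeta$.

Applying (7) to each run, we get

$$\mathbb E\,\Delta(m)\le2\epsilon Tm+SAT\,C\sqrt m+SAT^2n_0 .$$

Since $\log n_0=\mathcal O(\log C)$, replacing $\epsilon$ by $\epsilon/2$ completes the proof. $\square$

## 6 Lower bounds

In both lower bounds the center is known, and the adversary draws $M_1,M_2,\dots$ independently from one distribution.

### 6.1 Relative changes

The exponent $T\rho^2$ is optimal up to logarithmic factors. The proof combines votes with the parity construction used for unrestricted adversaries [Abbasi-Yadkori et al., 2013, Tian et al., 2021].

**Theorem 3.** *Let $\alpha=\infty$ and $\rho\le1$. Let $\ell$ be the least odd integer above $2\rho^{-2}\log(8T)$, and suppose $k=\lfloor T/(2\ell+4)\rfloor\ge3$. There are a center with $A=2$ and $S\le2T$, and a fixed reward function, such that for every algorithm and every $m\le2^{k-3}$, some adversary forces $\mathbb E\,\Delta(m)\ge Tm/8$.*

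*Proof.* An episode begins with $k$ phases of $\ell+2$ stages. In phase $j$ the learner picks $a_j\in\{0,1\}$, a vote is held, and its result is multiplied into a running product. The state holds the product, the current choice and the count. If the final product is $+1$, the learner *wins* and receives reward $1$ at each of the remaining stages. There are at least $T/2$ of them.

In each episode the adversary draws signs $\xi_{j,a}$ and biases vote $j$ towards $\xi_{j,a_j}$. The *null* adversary draws all signs independently and uniformly. Against it, every policy wins with probability $1/2$.

For $a^*\in\{0,1\}^k$, adversary $a^*$ draws the signs uniformly subject to $\prod_j\xi_{j,a_j^*}=1$. Playing $a^*$ then wins with probability at least $1-ke^{-\ell\rho^2/2}\ge7/8$. Along any other sequence of choices, the signs are independent and uniform. The two adversaries therefore assign the same probability to every interaction in which $a^*$ is never played.

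Under the null, some $a^*$ is played with probability at most $m2^{-k}\le1/8$. Against that adversary, the learner wins each episode with probability at most $5/8$. Its expected regret is at least $m(7/8-5/8)T/2$. $\square$

### 6.2 Sets of finite order

A ball of finite order lets the adversary remove a sufficiently unlikely transition. We show that this makes learning exponentially slow, even when $T\rho^2$ is tiny.

**Theorem 4.** *Let $2\le\alpha<\infty$ and $\rho\le1$. There is a center with $S,A\le(3T/\rho)^{\mathcal O(\alpha\log T)}$ such that the following hold for every algorithm and every $m\le2^{T/2}/(8T)$.*

*(a) Some adversary restricted to $\mathcal U_\alpha$ forces $\mathbb E\,\Delta(m)\ge Tm/8$.*

*(b) With a fixed, known reward function, some adversary restricted to the $\ell_1$ balls of radius $\rho$ forces $\mathbb E\,\Delta(m)=\Omega(\min\{1,\rho T\}\,Tm)$.*

Take $\alpha=2$ and $\rho=T^{-c}$. Then $\log(SAT)=\mathcal O(\log^2T)$, so no quasi-polynomial guarantee is possible for $\chi^2$, Kullback–Leibler or $\ell_1$ balls. The same holds for $\alpha$ up to any fixed power of $\log T$. In these examples $\alpha$ is of order $\log S/\log^2T$, so the order $\log S$ that suffices in Theorem 1 is close to the true threshold.

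The bound in (b) is attained, up to a constant, by always playing the optimal policy of the center.

The construction makes the MDP act as the verifier of an algebraic interactive proof, with the learner as prover [Lund et al., 1992, Fortnow and Lund, 1993]. A false claim becomes true only by luck, and the adversary concentrates all the luck in a fraction of the episodes.

*Proof.* We may assume $2^{T/2}\ge8T$. Let $q$ be the least power of two with $q\ge(3T/\rho)^\alpha$, and let $\mathbb F$ be the field with $q$ elements. Put $k=\lceil\log_2T\rceil$ and $J=\lfloor T/(2k)\rfloor$.

*The center.* The states are the pairs $(x,c)\in\mathbb F^k\times\mathbb F$ and one absorbing goal state. The actions are the elements of $\mathbb F$, and $s_0=(0,0)$. At stage $t<kJ$, let $e$ be the unit vector of coordinate $1+(t\bmod k)$. Action $a$ leads from $(x,c)$ to

$$(x+ze,\ c+za),\qquad z\text{ uniform in }\mathbb F .$$

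From stage $kJ$ on, all states are absorbing.

*The secret.* Let $f:\mathbb F^k\to\mathbb F$ be a multilinear polynomial with $f(0)=0$. A state $(x,c)$ is *true* if $c=f(x)$. A state-action pair at a stage $t<kJ$ is *honest* if $c+za=f(x+ze)$ for all $z$.

Both sides of this equation are affine in $z$. So every true state has an honest action, and only true states have one. A dishonest pair has at most one true successor, which we call *lucky*. An episode is *honest* if its first $kJ$ pairs are all honest.

*The adversary.* In each episode, independently for each stage $t<kJ$, the adversary declares the stage *open* with probability $1/T$ and *closed* otherwise. Put $\gamma=T-1$ at an open stage and $\gamma=-1$ at a closed one.

At each pair with a lucky successor, the adversary uses $\theta=\gamma$ on that successor and $\theta=-\gamma/(q-1)$ on the other $q-1$ successors. All other pairs keep their central distribution. These are valid distributions, and they lie in $\mathcal U_\alpha$, because the $L^\alpha$ norm of $\theta$ is at most

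$$T\Big(q^{-1/\alpha}+\frac1{q-1}\Big)\le3Tq^{-1/\alpha}\le\rho .$$

Call an episode *closed* if all of its first $kJ$ stages are closed. This has probability at least $1/2$. A closed stage has no lucky transitions. By backward induction, a closed episode is in a true state at stage $kJ$ only if it is honest.

For (a), true states pay $1$ from stage $kJ$ on in closed episodes, and all other rewards are $0$. For (b), only the goal pays, at rate $1$. In closed episodes, from stage $kJ$ on, the adversary moves each true state to the goal with probability $\rho/2$ per stage.

Let $g$ be the value of a true state at stage $kJ$ of a closed episode. Then $g\ge T/2$ in (a), and $g=\Omega(\min\{1,\rho T\}T)$ in (b). The policy that always acts honestly earns at least $g/2$ per episode in expectation. The learner's expected reward in an episode is at most $g$ times the probability that the episode is honest.

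*The adversary is invisible.* We have $\mathbb E\gamma=0$, independently at each stage. So the first $kJ$ transitions have exactly their central law, under every policy. If the episode is not honest, the rest of it is absorbing and pays nothing.

Let the *null* environment have the central kernel and yield no reward. It assigns the same probability as our adversary to every interaction without an honest episode. Hence the probability that some episode is honest is the same in the two environments.

*Honesty is unlikely.* Draw $f$ uniformly from its vector space, which has dimension $2^k-1\ge J$. Consider one episode in the null environment, where the trajectory is independent of $f$. The points $x^{(1)},\dots,x^{(J)}$ visited at stages $k,2k,\dots,Jk$ are independent and uniform in $\mathbb F^k$.

Let $\nu$ be the rank of the $J$ functionals $f\mapsto f(x^{(j)})$. In an honest episode all $J$ corresponding states are true. Given the trajectory, this has probability at most $q^{-\nu}$.

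For each $j\le J$, some nonzero polynomial in the space vanishes at $x^{(1)},\dots,x^{(j-1)}$. By the Schwartz–Zippel lemma, it vanishes at $x^{(j)}$ with probability at most $k/q$. If it does not, the rank increases. Therefore

$$\mathbb E\,q^{-\nu}\le\Big(\frac{k+1}q\Big)^J\le2^{-kJ}\le2T\,2^{-T/2},$$

where we used $q\ge9T^2\ge(k+1)2^k$.

By a union bound over the episodes and averaging over $f$, there is an $f$ for which the probability of any honest episode is at most $1/4$. Against this $f$, the expected regret is at least $mg(1/2-1/4)$. This proves both parts. $\square$

## 7 Conclusion

When uncertainty is measured by relative changes, a learner can match the best policy in hindsight, and the exponent in the number of episodes is $T\rho^2$ up to logarithmic factors. For $\ell_1$, Kullback–Leibler and $\chi^2$ sets, the same goal can take exponentially many episodes at any inverse-polynomial radius. This gives a formal reason to use the minimax benchmark for those sets.

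Three questions remain open. We do not know whether polynomially many episodes suffice when $T\rho^2$ and $\epsilon$ are constant. We do not know whether the exponential lower bound of Theorem 4 holds with polynomially many states. We have also not treated the infinite-horizon case.
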